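# A short proof of strong convergence for asymptotic pseudocontractions without the demiclosedness principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Xia proved that a hybrid projection method converges strongly for a uniformly Lipschitzian asymptotic pseudocontraction with a fixed point, acting on a bounded closed convex subset of a uniformly convex and uniformly smooth Banach space. They assumed the mapping convex and the duality mapping convex and weakly sequentially continuous. We give a short proof of their theorem, for the same iteration, that needs no demiclosedness principle. Of their convexity assumptions we keep only the convexity of the sets onto which the method projects. If the cutting sets themselves are convex, as in their setting, weak continuity of the duality mapping can also be omitted.

**MSC:** 47H09; 47H10; 47J25.

**Keywords:** asymptotic pseudocontraction, hybrid method, generalized projection, strong convergence, Banach space

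## 1 Introduction

Wang and Xia [1] carried a strong convergence theorem of Zhou [2] over from Hilbert spaces to a class of Banach spaces. They first proved a demiclosedness principle and then deduced convergence in seven steps. This note has two aims.

- The principal one is to prove their convergence theorem directly from a single estimate.
- The second is to show that two of their hypotheses, convexity of the mapping and weak continuity of the duality mapping, are redundant in the presence of the others.

Asymptotic pseudocontractions were introduced by Schu [3] and include the asymptotically nonexpansive mappings of Goebel and Kirk [4]. Schu's convergence theorem requires complete continuity. Zhou avoided that requirement by using the hybrid method, which goes back to Haugazeau [5]. The Banach space version reads as follows. The notation is explained in Section 2, and the reading of the hypotheses in Remark 3.1.

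**Theorem 1.1** [1, Theorem 3.2] *Let $E$ be a uniformly convex and uniformly smooth Banach space whose duality mapping $J$ is convex and weakly sequentially continuous. Let $C\subseteq E$ be nonempty, bounded, closed and convex, with diameter $d$. Let $T:C\to C$ be a convex, uniformly $L$-Lipschitzian asymptotic pseudocontraction with sequence $\{k_n\}$ and $F(T)\ne\emptyset$. Let $0<a\le\alpha_n\le b<1/(1+L)$, put $c_n=\alpha_n[1-(1+L)\alpha_n]$, and define*

$$
\begin{cases}
x_0=x\in C,\\
y_n=(1-\alpha_n)x_n+\alpha_nT^nx_n,\\
H_n=\{z\in C: c_n\|x_n-T^nx_n\|^2\le\langle y_n-T^ny_n,\,J(x_n-y_n)-J(z-y_n)\rangle+(k_n-1)d^2\},\\
W_n=\{z\in C:\langle x_n-z,\,Jx-Jx_n\rangle\ge0\},\\
x_{n+1}=P_{H_n\cap W_n}x,\qquad n\ge 0.
\end{cases}\tag{1}
$$

*Then $x_n\to P_{F(T)}x$ in norm.*

The usual argument uses demiclosedness to show that every weak cluster point of $\{x_n\}$ is a fixed point, and then upgrades weak convergence to strong convergence. Demiclosedness also underlies the semigroup extension of Wang and Quan [6], and it is a hypothesis in the general Hilbert space framework of He and Shi [7].

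It is known that demiclosedness can be avoided by changing the iteration. In the shrinking projection method [8], one projects onto the intersection of all previous cuts. One can then prove strong convergence first and identify the limit afterwards; see Kimura and Takahashi [9] and Bauschke, Chen and Wang [10].

We borrow that order of argument but leave (1) unchanged, although its sets need not be nested. Our observation is that the estimate which puts the fixed points in every $H_n$ also puts a weak cluster point in every $H_n$. That point then lies in every $W_n$, which forces the whole sequence to converge to it in norm. It is a fixed point because $T$ is continuous.

## 2 Preliminaries

Throughout, $E$ is a real, uniformly convex and uniformly smooth Banach space, hence reflexive. The normalized duality mapping $J:E\to E^*$ is determined by $\langle u,Ju\rangle=\|u\|^2=\|Ju\|^2$. We use the textbook facts that $J$ is homogeneous, is the derivative of $\frac12\|\cdot\|^2$, and is uniformly norm-to-norm continuous on bounded sets [11]. It is called *weakly sequentially continuous* if $u_m\rightharpoonup u$ implies $\langle v,Ju_m\rangle\to\langle v,Ju\rangle$ for every $v\in E$.

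**Definition 2.1** A mapping $T:C\to C$ is a *uniformly $L$-Lipschitzian asymptotic pseudocontraction with sequence $\{k_n\}$* if $1\le k_n\to1$ and

$$\|T^nu-T^nv\|\le L\|u-v\|,\qquad \langle T^nu-T^nv,J(u-v)\rangle\le k_n\|u-v\|^2$$

for all $u,v\in C$ and $n\ge1$. We set $T^0=I$ and $k_0=1$, and write $F(T)$ for the set of fixed points.

**Definition 2.2** Put $\phi(u,v)=\|u\|^2-2\langle u,Jv\rangle+\|v\|^2$. If $\phi(\cdot,x)$ has a unique minimizer on a set $K$, that minimizer is the *generalized projection* $P_Kx$.

The function $\phi$ is nonnegative and continuous. In its first variable it is strictly convex and weakly lower semicontinuous. Expanding the definition gives

$$\phi(z,x)-\phi(q,x)-\phi(z,q)=2\langle q-z,Jx-Jq\rangle.\tag{2}$$

The next two lemmas are standard (see [12]). We include proofs for completeness.

**Lemma 2.1** *If $K$ is nonempty, bounded, closed and convex, then $q=P_Kx$ exists, and $\langle q-z,Jx-Jq\rangle\ge0$ for all $z\in K$.*

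*Proof.* Weak compactness gives a minimizer, and strict convexity makes it unique. The right derivative of $t\mapsto\phi(q+t(z-q),x)$ at $0$ is nonnegative and equals $2\langle q-z,Jx-Jq\rangle$. ∎

**Lemma 2.2** *If $\{u_n\}$ and $\{v_n\}$ are bounded and $\phi(u_n,v_n)\to0$, then $u_n-v_n\to0$.*

*Proof.* Since $\langle u,Jv\rangle\le\|u+v\|\|v\|-\|v\|^2$,

$$\phi(u,v)\ge(\|u\|-\|v\|)^2+2\|v\|\,(\|u\|+\|v\|-\|u+v\|).$$

Passing to subsequences, we may assume $\|v_n\|\to r$, and then $\|u_n\|\to r$. If $r=0$ we are done. If $r>0$, then $\|u_n+v_n\|\to2r$, and uniform convexity applies. ∎

## 3 Main results

**Theorem 3.1** *Let $E$ be uniformly convex and uniformly smooth, with $J$ weakly sequentially continuous. Let $C\subseteq E$ be bounded, closed and convex, and let $T:C\to C$ be a uniformly $L$-Lipschitzian asymptotic pseudocontraction with $F(T)\neq\emptyset$. Let $0<a\le\alpha_n\le b<1/(1+L)$, and suppose that each set $H_n\cap W_n$ arising in (1) is convex. Then $\{x_n\}$ is well defined, $P_{F(T)}x$ exists, and $x_n\to P_{F(T)}x$ in norm.*

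*Proof.* Whenever $x_n$ is defined, write

$$e_n=\|x_n-T^nx_n\|,\qquad v_n=y_n-T^ny_n,\qquad \varepsilon_n=(k_n-1)d^2.$$

Then $H_n$ is the closed set $\{z\in C:h_n(z)\le0\}$, where

$$h_n(z)=c_ne_n^2-\langle v_n,J(x_n-y_n)\rangle+\langle v_n,J(z-y_n)\rangle-\varepsilon_n .$$

**Step 1.** *The sequence is well defined, and $F(T)\subseteq\bigcap_jH_j\subseteq W_n$ for all $n$.*

The mapping $I-T^n$ is $(1+L)$-Lipschitzian and $x_n-y_n=\alpha_n(x_n-T^nx_n)$. Hence

$$\langle v_n,J(x_n-y_n)\rangle\ge\langle x_n-T^nx_n,J(x_n-y_n)\rangle-(1+L)\|x_n-y_n\|^2=c_ne_n^2 .$$

For $z\in C$, asymptotic pseudocontractivity gives

$$\langle v_n-(z-T^nz),J(z-y_n)\rangle\le(k_n-1)\|z-y_n\|^2\le\varepsilon_n .$$

Together these yield the basic estimate

$$h_n(z)\le\langle v_n,J(z-y_n)\rangle-\varepsilon_n\le d\,\|z-T^nz\|\qquad(z\in C).\tag{3}$$

In particular, $F(T)\subseteq H_n$. Now $W_0=C$, and whenever $H_n\cap W_n$ is nonempty, Lemma 2.1 shows that $x_{n+1}$ exists and $H_n\cap W_n\subseteq W_{n+1}$. The claim follows by induction.

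**Step 2.** *For each fixed $n$, $\|x_m-T^nx_m\|\to0$ as $m\to\infty$.*

By (2), the definition of $W_n$ says that

$$\phi(z,x_n)\le\phi(z,x)-\phi(x_n,x)\qquad(z\in W_n).\tag{4}$$

Taking $z=x_{n+1}$ shows that the bounded sequence $\phi(x_n,x)$ increases to a limit $\ell$, and that $\phi(x_{n+1},x_n)\to0$. So $x_{n+1}-x_n\to0$ by Lemma 2.2. Since $x_{n+1}\in H_n$ and $J$ is uniformly continuous on bounded sets,

$$a[1-(1+L)b]\,e_n^2\le d\,\|J(x_n-y_n)-J(x_{n+1}-y_n)\|+\varepsilon_n\to0 .$$

The claim is trivial for $n=0$. For $m>n\ge1$, the triangle inequality through the points $T^mx_m$, $T^mx_{m-n}$ and $T^nx_{m-n}$ gives

$$\|x_m-T^nx_m\|\le e_m+Le_{m-n}+2L\|x_m-x_{m-n}\|\to0\qquad(m\to\infty).$$

**Step 3.** *The sequence converges to $P_{F(T)}x$.*

Choose one weakly convergent subsequence $x_{m_i}\rightharpoonup w\in C$. For each fixed $n$, weak continuity of $J$, estimate (3) and Step 2 give

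$$h_n(w)=\lim_i h_n(x_{m_i})\le0.\tag{5}$$

Thus $w$ lies in every $H_n$, and hence in every $W_n$ by Step 1. Weak lower semicontinuity gives $\phi(w,x)\le\ell$, so (4) yields

$$\phi(w,x_n)\le\ell-\phi(x_n,x)\to0 .$$

By Lemma 2.2, the whole sequence converges to $w$ in norm. Step 2 with $n=1$ and the continuity of $T$ give $Tw=w$.

Finally, let $p\in F(T)$ with $p\ne w$. Passing to the limit in (4) with $z=p$ gives

$$\phi(p,x)-\phi(w,x)\ge\phi(p,w)>0,$$

where strictness follows from Lemma 2.2 applied to constant sequences. Hence $w=P_{F(T)}x$. ∎

**Remark 3.1** Theorem 3.1 contains Theorem 1.1. The word "convex" is not defined in [1] for either $J$ or $T$, but the implication does not depend on its meaning. Convexity of $J$ is used there only to make $H_n$ convex. We assume just the convexity of $H_n\cap W_n$, which the definition of the projection in [1] requires for (1) to make sense. We do not use convexity of $T$ at all. In a Hilbert space the assumptions on $J$ and $H_n\cap W_n$ hold automatically, so Zhou's convergence theorem is also included.

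The interval for $a,b$ is misprinted in [1, Theorem 3.2]. The intended one is $(0,1/(1+L))$, as in Zhou's theorem. The usual convention $k_n\ge1$ is used tacitly in [1] and cannot be omitted: if $T$ is constant with value $x$, $d>0$ and $k_1=0$, then $H_1$ is empty.

Weak continuity of $J$ was used only in (5). The following supplement, which is not needed for Theorem 1.1, removes it.

**Theorem 3.2** *If each set $H_n$ arising in (1) is convex, then Theorem 3.1 remains true without weak sequential continuity of $J$.*

*Proof.* We need only show again that the weak limit $w$ of Step 3 belongs to each $H_n$. Fix $n$. If $v_n=0$, then $H_n=C$ by (3). Otherwise fix $s>0$ and put

$$u_m=x_m-y_n,\qquad u_m'=u_m-sv_n,\qquad z_m=\frac{x_m+sT^ny_n}{1+s}\in C,$$

so that $z_m-y_n=u_m'/(1+s)$. By (3) and Step 2, $\limsup_m\langle v_n,Ju_m\rangle\le\varepsilon_n$. Since $\|u_m-u_m'\|$ is a positive constant, Lemma 2.2 shows that

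$$2s\langle v_n,Ju_m-Ju_m'\rangle=\phi(u_m,u_m')+\phi(u_m',u_m)$$

has a positive lower limit. Therefore, for all large $m$,

$$\langle v_n,J(z_m-y_n)\rangle=\frac{\langle v_n,Ju_m'\rangle}{1+s}\le\frac{\varepsilon_n}{1+s}\le\varepsilon_n,$$

and $z_m\in H_n$ by (3). The closed convex set $H_n$ is weakly closed, so it contains $(w+sT^ny_n)/(1+s)$. Letting $s\to0$ gives $w\in H_n$. ∎

**Remark 3.2** The two inequalities behind (3), the induction in Step 1 and the proof that $e_n\to0$ follow [1, 2]. Passing to a weak limit against a fixed test point, as in (5), is familiar from Minty's method [13].

The simplification comes from using the points $y_n$, which the iteration has already produced, as the test points. The demiclosedness proof in [1] constructs a second family $(1-\alpha)w+\alpha T^mw$, runs both estimates for that family, and takes a further limit to obtain $T^mw\to w$. None of this is needed here. Nor do we need convexity of $F(T)$, or the closing argument that identifies every weak cluster point and invokes the Kadec–Klee property.
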